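# How Much Follow-Up Is Needed to Balance Short-Term and Long-Term Rewards? Minimax Regret in Convex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-term outcomes are slow and costly to collect, so decision-makers lean on short-term outcomes and on assumptions that connect the two. How much follow-up these assumptions save in policy learning has been known only for particular models. This paper answers the question, up to logarithmic factors, for every convex model with bounded densities, every finite or VC policy class, and every weighting of the two rewards. We first show that the minimax regret is the largest value of perfect information among priors that are no more dispersed than sampling noise. The logarithmic factors do not involve the policy class, and neither identifiability nor positivity is required. Next, under bounded likelihood ratios, we convert this quantity into a finite-sample efficiency bound for policy learning. For symmetric surrogate models, we show that a learner whose weights solve a convex program is minimax up to one logarithm. Finally, we bound the cost of selective dropout and obtain a formula for the regret under surrogacy that does not depend on the dimension of the covariates.

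## 1. Introduction

Many interventions are judged by outcomes that take years to appear. A training program lowers earnings before it raises them, a recommendation wins a click before it affects retention, and a drug moves a biomarker before it changes survival. In each case the early outcome is recorded for everyone, while the late outcome is recorded for a selected minority.

Wu et al. (2024) formulated policy learning for this setting, with an objective that weights the two rewards. They derived efficient estimators of the rewards of a fixed policy and showed that short-term outcomes lower the efficiency bound for the long-term reward. They also gave a root-$n$ regret bound for parametric policy classes.

These results leave a planning question open: how many long-term outcomes are needed to learn a good policy? The answer depends on what is believed about the two outcomes. The short-term outcome may be an exact surrogate, an approximate one, or merely a monotone predictor. Such beliefs interact with the policy class, the dropout mechanism and the weight on the short-term reward. They can change the required follow-up by an arbitrarily large factor.

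In this article, we give one answer for all beliefs that can be expressed by convex constraints. The contributions are as follows.

- We characterize the minimax regret in every convex model with bounded densities, up to logarithmic factors that are free of the policy class (Theorem 5.2). Models with unmeasured confounding are included.
- We derive an efficiency bound for policy learning. It is the smallest winner's curse attainable by scores that never understate a reward (Theorem 6.1).
- For symmetric surrogate models, we construct an explicit learner that is minimax up to one logarithm (Theorem 6.2).
- We bound the cost of selective dropout without positivity (Proposition 5.4), and we solve the case of an exact surrogate with unrestricted policies (Proposition 7.1).

## 2. Related Work

**Long-term effects and policy learning.** Athey et al. (2019), Chen & Ritzwoller (2023) and Kallus & Mao (2025) estimate average long-term effects with short-term outcomes. Yang et al. (2024) use a surrogate index for targeting. Without restrictions on the outcomes, the minimax regret over a class of VC dimension $d$ has order $\sqrt{d/n}$ (Kitagawa & Tetenov, 2018; Athey & Wager, 2021). The work closest to our question is Huang et al. (2026). They find matching rates when the optimal rule thresholds the surrogate effect, under smoothness and margin conditions. Their rates include the cost of learning the short-term law, which our surrogate models treat as known.

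In contrast to these works, we fix neither the form of the surrogate assumption nor the policy class.

**Minimax theory for convex models.** Two-point subproblems determine the minimax risk for one linear functional (Donoho & Liu, 1991). Yata (2021) solves the choice between two policies in symmetric Gaussian models. For many functionals, matching bounds are known for Euclidean loss (Neykov, 2023) and for special families of sets and norms (Juditsky & Nemirovski, 2020). The general bounds of Chen et al. (2024) can differ by the logarithm of a covering number of the decision space. For policy classes, this factor grows with the VC dimension.

Our characterization removes that factor for independent observations.

**Information-theoretic tools.** Our condition on priors is the strong data-processing inequality of Ahlswede & Gács (1976). The upper bound uses the information bottleneck (Tishby et al., 1999), whose link to that inequality is known (T. Wu et al., 2019). It also uses the selection-bias bound of Russo & Zou (2016). The repeated use of posteriors in the lower bound is similar in spirit to the proof of the spread lemma by Mossel et al. (2025). Theorem 6.1 uses Talagrand's comparison theorem, with a tensorization argument of Liu (2025) and van Handel (2025).

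The main new tool is Lemma 5.3, which chains information bottlenecks at increasing prices.

## 3. Problem Formulation

### 3.1. Notation and Setup

**Notation.** Let $X$ be the covariates and $A\in\{0,1\}$ the treatment. The potential short-term and long-term outcomes are $S(a),Y(a)\in[-1,1]$, with $S=S(A)$ and $Y=Y(A)$. Let $R$ indicate that $Y$ is observed. One *record* is $Z=(X,A,S,R,RY)$, and we put $O=(X,A,S)$.

The letter $P$ denotes a joint law of $(X,A,R,S(0),S(1),Y(0),Y(1))$, and $Pf=\mathbb E_Pf(Z)$. The divergences $\mathrm{KL}(P\|P')$ and $\chi^2(P\|P')$ always refer to the laws of one record. Mutual information is written $I(\cdot\,;\cdot)$. The letter $C$ denotes universal constants, and $n\ge3$.

**Setup.** We observe $n$ independent records from an unknown member of a known model $\mathcal P$.

### 3.2. Formulation

A policy is a map $\pi:\mathcal X\to\{0,1\}$. Its rewards are $\mathbb V(\pi;s)=\mathbb E[S(\pi(X))]$ and $\mathbb V(\pi;y)=\mathbb E[Y(\pi(X))]$. For a balance factor $\lambda\in[0,1]$ and a finite policy class $\Pi$, put

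$$U_P(\pi)=(1-\lambda)\mathbb V(\pi;s)+\lambda\mathbb V(\pi;y),\qquad F(P)=\max_{\pi\in\Pi}U_P(\pi).$$

The object of study is the minimax regret

$$\mathcal R_n=\inf_{\hat\pi}\ \sup_{P\in\mathcal P}\ \mathbb E_P\big[F(P)-U_P(\hat\pi)\big],$$

where $\hat\pi$ ranges over randomized learners with values in $\Pi$. Infinite classes are treated in Section 6.3.

## 4. Convex Models and Challenges

### 4.1. Convex Models

**Assumption 4.1 (Convexity).** $\mathcal P$ is closed under finite mixtures.

**Assumption 4.2 (Bounded Densities).** There is a probability measure $\nu$ such that, under every $P\in\mathcal P$, the record has a density at most $B$ with respect to $\nu$.

Suppose that the propensity score $e(X)$ and the follow-up probability $r(O)$ are known. Then ignorable treatment and missingness at random can be written as linear equations in $P$. Convexity survives the addition of constraints such as

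$$\big|\mathbb E[Y(1)-Y(0)-S(1)+S(0)\mid X]\big|\le\gamma\qquad\text{or}\qquad\mathbb E(Y-S)^2\le\sigma^2 .$$

It also survives unmeasured confounding that moves the treatment probability by at most $\gamma$ from $e(X)$.

Assumption 4.2 holds with $B=M$ if the record takes $M$ values. If the covariate law is known, only the values of $(A,S,R,RY)$ need to be counted.

**Index models.** Our main examples describe the case of abundant short-term data. The law of $(X,A,R,S(0),S(1))$ is known. Treatment is randomized given $X$ with $0<e(X)<1$, and follow-up is randomized given $O$ with probability $r(O)$. The long-term outcomes take values $\pm1$ and satisfy

$$\mathbb E[Y(a)\mid X,A,R,S(0),S(1)]=h(X,a,S(a)),\qquad h\in\mathcal H .$$

Here $\mathcal H$ is a convex set of functions bounded by one; Table 1 lists examples. Both assumptions hold, with $B=2$. Binary outcomes lose no generality, because an outcome in $[-1,1]$ can be replaced by a random sign with the same conditional mean.

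*Table 1. Convex restrictions on the index $h$. They may be combined freely.*

| Belief | Restriction |
|---|---|
| Exact surrogate | $h$ depends only on $s$ |
| Approximate surrogate | $\lvert h(x,1,s)-h(x,0,s)\rvert\le\gamma$ |
| Early gains are good news | $h$ is nondecreasing in $s$ |
| No direct harm | $h(x,1,s)\ge h(x,0,s)$ |
| Regular index | $h$ is Lipschitz, or linear with an $\ell_1$ bound |

### 4.2. Challenges

Two difficulties stand in the way of a general answer.

- **Lower bounds must involve many policies at once.** Hard instances are usually built by hand, from a hypercube or a packing. A general model need not contain a convenient one.
- **Upper bounds cannot go through uniform estimation.** The index may be impossible to estimate. Policies with poor short-term rewards may be both hard to evaluate and irrelevant.

## 5. Characterization of the Minimax Regret

A *prior* $\Lambda$ is a finitely supported distribution on $\mathcal P$. Its mean is written $\bar P$, and the mean of a prior $\Lambda'$ is written $\bar P'$. The value of perfect information is

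$$\mathrm{VoI}(\Lambda)=\mathbb E_\Lambda F(P)-F(\bar P).$$

This is the Bayes regret of a decision-maker who sees no data.

**Definition 5.1.** For $N>0$, a prior is *$N$-concentrated* if

$$\mathbb E_\Lambda\exp(N\,Pf)\le(\bar Pe^f)^N\quad\text{for all bounded }f.\tag{1}$$

Let $\Psi(N)$ be the supremum of $\mathrm{VoI}(\Lambda)$ over $N$-concentrated priors.

For integer $N$, the right side of (1) is what the left side would be if $P$ were the empirical law of $N$ records from $\bar P$. Thus (1) says that prior uncertainty about every mean is below the sampling noise of a study of size $N$. An equivalent form (Appendix A) is

$$N\cdot\mathrm{KL}(\bar P'\|\bar P)\le\mathrm{KL}(\Lambda'\|\Lambda)\quad\text{for all }\Lambda'\ll\Lambda.\tag{2}$$

In particular, $\Psi$ is nonincreasing.

**Theorem 5.2 (Minimax Regret).** Under Assumptions 4.1 and 4.2, with $L=\log(nB)$,

$$\frac{\Psi(2n)-1/n}{CL}\ \le\ \mathcal R_n\ \le\ \Psi\Big(\frac{n}{CL^4}\Big)+\frac1n .$$

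Theorem 5.2 (see Appendix A for proofs) replaces an optimization over learning algorithms by a problem that involves no learner and only one record. Up to logarithms, the sample size needed for regret $\varepsilon$ is the value of $N$ at which $\Psi(N)$ falls to $\varepsilon$. The constants do not depend on $\Pi$, $\lambda$, overlap or follow-up rates.

In an index model, multiplying $r$ by a constant multiplies every divergence between records by that constant. By (2), the theorem therefore counts long-term outcomes.

Convexity is used only in the lower bound, where it cannot be dropped (Appendix C).

The upper bound would be immediate if posteriors were always concentrated. However, an exact posterior can be split between distant alternatives, a phenomenon studied by Elder (2016). The following lemma shows that discarding part of the data repairs this.

**Lemma 5.3 (Coarsening).** Under Assumption 4.2, draw $P$ from any prior and then draw $n$ records from $P$. There are finite-valued random variables $W$ and $\Xi$ such that

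(a) $W$ is generated from the records and independent randomness;

(b) the law of $P$ given $(W,\Xi)$ is almost surely $n/(CL^4)$-concentrated;

(c) $I(\Xi;P\mid W)\le1/(2n^2)$.

Together, the two halves of Theorem 5.2 compare follow-up mechanisms for all policy classes at once.

**Proposition 5.4 (Cost of Selective Dropout).** Consider two index models that differ only in their follow-up probabilities $r$ and $r'$. Let their minimax regrets be $\mathcal R_n$ and $\mathcal R'_n$. Suppose that $|h|\le1/2$ on $\mathcal H$ and that, for some $K\ge1$,

$$\mathbb E\big[r\,(h-\tilde h)^2\big]\le K\,\mathbb E\big[r'(h-\tilde h)^2\big]\quad\text{for all }h,\tilde h\in\mathcal H .$$

Then $\mathcal R'_{n'}\le C(\log n)\mathcal R_n+2/n$ whenever $n'\ge CKn\log^4(Kn)$.

With $r\equiv1$, dropout costs at most about a factor $K$ in sample size. The constant $K$ can be moderate even if units with poor short-term outcomes always drop out. In that case inverse probability weights do not exist.

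## 6. Efficient Policy Learning for Balancing Short-Term and Long-Term Rewards

In Sections 6.1, 6.2 and 7, all variables have finite supports of arbitrary size, and the model is closed. We also assume there that the rewards are determined by the law of the record. For index models we ensure this by requiring $r>0$.

### 6.1. An Efficiency Bound for Policy Learning

Call a family of scores $\phi=(\phi_\pi)_{\pi\in\Pi}$ *valid* if

$$P\phi_\pi\ge U_P(\pi)\quad\text{for all }P\in\mathcal P\text{ and }\pi\in\Pi .$$

Let $\mathbb G_P$ be the centered Gaussian process with $\mathrm{Var}(\mathbb G_Pf)=\mathrm{Var}_P(f)$, linear in $f$. Define

$$\mathcal E(N)=\sup_{P\in\mathcal P}\ \inf_{\phi\text{ valid}}\Big\{\mathbb E\max_{\pi\in\Pi}\big(P\phi_\pi+N^{-1/2}\mathbb G_P\phi_\pi\big)-F(P)\Big\}.\tag{3}$$

The expression in braces is the winner's curse under the normal approximation: the amount by which the best estimated reward exceeds the best true reward. The inner problem is a convex program.

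**Theorem 6.1 (Efficiency Bound).** Let $\mathcal P$ be convex, and suppose $P(Z=z)\le B\,P'(Z=z)$ for all $P,P'\in\mathcal P$ and all $z$. Then $\mathcal E(2N)\le\Psi(N)\le\mathcal E(N/(CB))$. Consequently,

$$\frac{\mathcal E(4n)-1/n}{CL}\ \le\ \mathcal R_n\ \le\ \mathcal E\Big(\frac n{CBL^4}\Big)+\frac1n .$$

Wu et al. (2024, Proposition 6.5) bound both the regret and the error of the estimated optimal reward. Theorem 6.1 (see Appendix B for proofs) shows that optimizing the second quantity over valid scores determines the first.

Like efficient influence functions, the scores in (3) may depend on the unknown $P$. The upper bound nevertheless requires no condition on estimating them.

When $e$ and $r$ are known, the efficient scores of Wu et al. are unbiased and hence valid. They give $\mathcal E(N)\le\sigma\sqrt{2\log|\Pi|/N}$, where $\sigma^2$ is their largest variance. Assumptions linking the two outcomes help by making more scores valid.

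### 6.2. Learning the Optimal Policy

Consider an index model with $\mathcal H=-\mathcal H$. Put

$$\langle u,h\rangle=\mathbb E[R\,u(O)h(O)],\qquad\|u\|^2=\langle u,u\rangle,\qquad v_\pi(h)=\mathbb E\,h\big(X,\pi(X),S(\pi(X))\big).$$

Thus $v_\pi(h)$ is the long-term reward. For weights $w=(w_\pi)$ and independent random signs $\varepsilon_i$, define

$$b_\pi(w)=\max_{h\in\mathcal H}\big|v_\pi(h)-\langle w_\pi,h\rangle\big|,\qquad\Phi_n(w)=\mathbb E\max_{\pi\in\Pi}\Big\{b_\pi(w)+\frac1n\sum_{i=1}^nR_i\varepsilon_iw_\pi(O_i)\Big\}.$$

The learner has two steps. First, minimize the convex function $\Phi_n$, which requires no long-term outcomes. Second, output

$$\hat\pi_w\in\arg\max_{\pi\in\Pi}\Big\{(1-\lambda)\mathbb V(\pi;s)+\frac\lambda n\sum_{i=1}^nR_iY_iw_\pi(O_i)\Big\}.$$

**Theorem 6.2 (Optimal Weights).** In an index model with $\mathcal H=-\mathcal H$:

(a) the expected regret of $\hat\pi_w$ is at most $4\lambda\Phi_n(w)$ throughout the model;

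(b) if $\lambda>0$ and $(x,a,s)\mapsto2(1-\lambda)s/\lambda$ belongs to $\mathcal H$, then

$$\mathcal R_n\ge\frac{\lambda\inf_w\Phi_n(w)}{C\log n}-\frac1n .$$

The condition in (b) says that long-term effects can cancel short-term effects with room to spare. It always holds at $\lambda=1$. Under it, the evaluate-then-maximize approach is nearly minimax for every policy class, once the weights are chosen jointly across policies. When it fails, Theorem 5.2 still applies.

### 6.3. Extension to Multi-Valued Treatments, Multiple Rewards and Infinite Classes

The proof of Theorem 5.2 uses only that $U_P(\pi)$ is affine in $P$ and bounded by one. It therefore covers multi-valued treatments and convex combinations of any number of rewards. In an index model, a constraint $\mathbb V(\pi;s)\ge\alpha$ defines a known subclass of $\Pi$, so that formulation is covered too.

Theorem 5.2 also holds for every $\Pi$ that is totally bounded in $L_1(\nu)$, including every VC class. Indeed, passing to a $\delta$-net changes $\mathcal R_n$ and $\Psi$ by at most $4B\delta$, and we may let $\delta\to0$.

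## 7. Application to an Exact Surrogate

Let $\mathcal H$ consist of all functions of $s$ that are bounded by one, and let $\Pi$ consist of all policies. The conditional long-term effect at $x$ is $\langle k_x,h\rangle$, where

$$k_x(s)=\frac{\mathbb P(S(1)=s\mid X=x)-\mathbb P(S(0)=s\mid X=x)}{\mathbb P(S=s,\,R=1)} .$$

With the infimum taken over families of functions $w_x(s)$, put

$$\mathcal K_n=\inf_w\Big\{\max_{h\in\mathcal H}\mathbb E\big|\langle k_X-w_X,h\rangle\big|+\frac{\mathbb E\|w_X\|}{\sqrt n}\Big\}.$$

**Proposition 7.1.** For $\lambda\ge2/3$,

$$\frac{\mathcal K_n}{C\log^{3/2}n}-\frac1n\ \le\ \mathcal R_n\ \le\ \mathcal K_n .$$

The upper bound holds for every $\lambda$.

For illustration, let $e=1/2$ and $r=\rho$, so that $m=\rho n$ long-term outcomes are expected. Let $\mathcal I$ be the mean $\chi^2$-divergence of the law of $S$ given $(X,A)$ from the law of $S$. Taking $w=k$ gives $\mathcal K_n\le2\sqrt{\mathcal I/m}$.

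Hence $4\mathcal I/\varepsilon^2$ long-term outcomes suffice to compete with all policies, however rich the covariates are. Weights and information measures of this type appear in Saito & Joachims (2022) and Eldowa et al. (2024). Proposition 7.1 shows that, for every short-term law, the only further saving beyond logarithms comes from approximating $k$.

## 8. Conclusion

This paper determines, up to logarithms, how much data is needed to balance short-term and long-term rewards in a convex model. The answer is a value of information, which becomes an efficiency bound under bounded likelihood ratios.

Three limitations remain. We do not know the optimal logarithmic factors. Outside the symmetric case, the learner comes from a minimax theorem, and we give no efficient algorithm. Finally, a model with an unknown propensity score, or an index model with an unknown short-term law, is generally not convex. There the upper bound holds under Assumption 4.2 and the lower bound holds for each convex submodel, but the two need not match.

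## A. Proofs of Lemma 5.3, Theorem 5.2 and Proposition 5.4

We use two standard results.

**Donsker–Varadhan formulas (DV).** For probability measures $\mu,\mu'$ and bounded $f$,

$$\mathrm{KL}(\mu'\|\mu)=\sup_f\{\mu'f-\log\mu e^f\},\qquad\log\mu e^f=\sup_{\mu'}\{\mu'f-\mathrm{KL}(\mu'\|\mu)\}.$$

**Minimax theorem (Fan, 1953).** Infimum and supremum may be exchanged for a convex–concave function on a product of convex sets, if one set is compact and the function is continuous in that variable.

By DV, both (1) and (2) state that $N(\bar P'f-\log\bar Pe^f)\le\mathrm{KL}(\Lambda'\|\Lambda)$ for all $f$ and $\Lambda'$. They are therefore equivalent. By data processing, every prior is $1$-concentrated.

### Proof of Lemma 5.3

Set

$$\epsilon=n^{-3},\qquad\ell=\log(B/\epsilon),\qquad J=\lceil\log_2(4n^3)\rceil,\qquad k=\lfloor n/J\rfloor .$$

If $k=0$, then $n/(CL^4)\le1$ for large $C$, and constant $W,\Xi$ suffice. Otherwise let $T=180\,\ell J/k$.

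Form disjoint blocks $D_1,\dots,D_J$ of $k$ records. For the analysis only, draw a further block $D_{J+1}$ from $P$. Let $\hat P_j$ be the empirical law of $D_j$. A *forecast* is a finite-valued random probability density with respect to $\nu$, with values in $[\epsilon,B]$.

**Step 1: construction of $W$.** For $j=1,\dots,J$, generate a forecast $W_j$ from $(D_j,W_{<j})$ and fresh randomness. Choose its conditional law so that it maximizes, to within $\epsilon$,

$$\mathbb E\,\hat P_j\log W'-jT\cdot I(W';D_j\mid W_{<j})\tag{A.1}$$

over forecasts $W'$. This objective is at most $\log B$. It depends only on the joint law of $(W',D_j,W_{<j})$. Hence any forecast on the probability space is a legitimate competitor, even one built from later blocks.

Put $I_j=I(W_j;D_j\mid W_{<j})$ and $W=(W_1,\dots,W_J)$. This gives (a).

**Step 2: construction of $\Xi$.** Let $T'=(J+1)T$. Fix a value of $W$, with posterior $\Lambda_0$. Among finite decompositions $\Lambda_0=\sum_iq_i\Lambda_i$ with $q_i>0$, choose one that maximizes

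$$\sum_iq_i\big\{\mathrm{KL}(\bar P_i\|\bar P_0)-T'\,\mathrm{KL}(\Lambda_i\|\Lambda_0)\big\}.\tag{A.2}$$

The term in braces is continuous on a finite-dimensional simplex, so a maximizer exists by Carathéodory's theorem. Let $\Xi$ be the component label, generated from $(P,W)$ by Bayes' rule. Put $I_{J+1}=I(\Xi;P\mid W)$.

Let $\Lambda'\ll\Lambda_i$. For small $t>0$, write $\Lambda_i=t\Lambda'+(1-t)\Lambda^t$. This further split cannot increase (A.2). By the chain rule and the nonnegativity of divergences,

$$t\,\mathrm{KL}(\bar P'\|\bar P_i)\le T'\big\{t\,\mathrm{KL}(\Lambda'\|\Lambda_i)+(1-t)\mathrm{KL}(\Lambda^t\|\Lambda_i)\big\}.$$

The last divergence is $O(t^2)$. Dividing by $t$ and letting $t\to0$ shows that $\Lambda_i$ is $1/T'$-concentrated. Since $1/T'\ge n/(CL^4)$, this gives (b).

Let $p_{W,\Xi}$ and $p_W$ be the conditional densities of a record $Z$ in $D_{J+1}$. Define the forecast $W_{J+1}=(1-\epsilon)p_{W,\Xi}+\epsilon$.

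**Step 3: comparison of consecutive stages.** Fix $1\le j\le J$ and put

$$g=\log(W_{j+1}/W_j),\qquad a=\mathbb E\hat P_jg,\qquad b=\mathbb E\hat P_{j+1}g,\qquad v=\mathbb E\hat P_jg^2 .$$

Then $|g|\le\ell$. The chain rule and the way the forecasts were generated give

$$I(W_j,W_{j+1};\,P,D_j,D_{j+1}\mid W_{<j})\le I_j+I_{j+1}.\tag{A.3}$$

Use $W_{j+1}$, and then $(W_j+W_{j+1})/2$, as competitors in (A.1) at stage $j$. By (A.3),

$$a\le jTI_{j+1}+\epsilon,\qquad\frac a2+\frac v{5\ell}\le jTI_{j+1}+\epsilon.\tag{A.4}$$

For the second inequality we used

$$\log\frac{1+e^g}2=\frac g2+\log\cosh\frac g2\ge\frac g2+\frac{g^2}{5\ell}.$$

This holds because $\ell\ge2$, the ratio $\log\cosh(y)/y^2$ decreases on $y>0$, and $\log\cosh y\ge0.4y$ for $y\ge1$.

We also have

$$b\ge(j+1)TI_{j+1}-2\epsilon.\tag{A.5}$$

For $j<J$, this follows by using $W_j$ as a competitor at stage $j+1$, where its information cost is zero. For $j=J$, note that

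$$\mathbb E\log W_{J+1}(Z)\ge\mathbb E\log p_{W,\Xi}(Z)-2\epsilon,\qquad\mathbb E\log W_J(Z)\le\mathbb E\log p_W(Z).$$

Thus $b\ge I(\Xi;Z\mid W)-2\epsilon$. The maximum of (A.2) is nonnegative, so $I(\Xi;Z\mid W)\ge T'I_{J+1}$. This proves (A.5).

Let $\Delta=b-a+3\epsilon$. From (A.4) and (A.5),

$$TI_{j+1}\le\Delta,\qquad\frac v{5\ell}\le\frac{(j-1)TI_{j+1}+\Delta+\epsilon}2\le\frac{J\Delta+\epsilon}2.\tag{A.6}$$

**Step 4: the information contracts.** Let $t=1/(30\ell J)$. Take a fixed function $|f|\le\ell$ and independent records $Z,Z'$ from a fixed $P$. The variable

$$\zeta=t\{f(Z')-f(Z)\}-6t^2f(Z)^2$$

satisfies $\zeta\le1$ and $\mathbb E\zeta=-6t^2Pf^2$. Moreover,

$$\mathbb E\zeta^2\le(4+72t^2\ell^2)\,t^2Pf^2\le6t^2Pf^2 .$$

Since $e^\zeta\le1+\zeta+\zeta^2$, we obtain $\mathbb Ee^\zeta\le1$.

Given $(P,W_{<j})$, the records in $D_j$ and $D_{j+1}$ are independent draws from $P$. Pair them, and sum $\zeta$ over the $k$ pairs with $f=g$. Apply DV conditionally, taking as reference the law under which $(W_j,W_{j+1})$ is independent of the two blocks. The mean divergence from this reference is a conditional mutual information bounded by (A.3). Hence

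$$k\{t(b-a)-6t^2v\}\le I_j+I_{j+1}.$$

By (A.6), $6tv\le(\Delta+\epsilon)/2$. Therefore

$$TI_{j+1}\le\Delta\le7\epsilon+\frac T3(I_j+I_{j+1}),\qquad\text{so that}\qquad I_{j+1}\le\frac{I_j}2+\frac{21\epsilon}{2T}.$$

Comparing $W_1$ with the constant density $1$ gives $TI_1\le\log B+\epsilon\le\ell$, so $I_1\le n$. Also $1/T\le n/360$. Iterating the contraction yields

$$I_{J+1}\le2^{-J}n+\frac{21\epsilon}T\le\frac1{2n^2}.$$

This gives (c). ∎

### Proof of Theorem 5.2

Regrets lie in $[0,2]$. By Pinsker's inequality, two joint laws at divergence $\delta$ therefore give mean regrets that differ by at most $\sqrt{2\delta}$.

**Upper bound.** Randomized learners form a weak\*-compact convex subset of $L_\infty(\nu^{\otimes n})^\Pi$. The risk at each $P$ is affine and continuous on this set. By the minimax theorem, $\mathcal R_n$ is the supremum of the Bayes regret over finitely supported priors.

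Fix such a prior and apply Lemma 5.3. By (b), the Bayes policy given $(W,\Xi)$ has mean regret at most $\Psi(n/(CL^4))$.

A learner can generate $W$ and then draw $\Xi'$ from the law of $\Xi$ given $W$. The divergence of the law of $(P,W,\Xi)$ from that of $(P,W,\Xi')$ is $I(\Xi;P\mid W)$. By (c), using $\Xi'$ in place of $\Xi$ costs at most $1/n$.

**Lower bound.** Let $\Lambda$ be $2n$-concentrated, and draw $P_0\sim\Lambda$. For $j\ge0$, draw a fresh sample $D_j$ of $n$ records from $P_j$, and set

$$P_{j+1}=\mathbb E[P_j\mid D_j].$$

Every $P_j$ has mean $\bar P$ and lies in the convex hull of the support of $\Lambda$, hence in $\mathcal P$. Since the rewards are affine, the Bayes regret for the law of $P_j$ is

$$\mathbb EF(P_j)-\mathbb EF(P_{j+1})\le\mathcal R_n.\tag{A.7}$$

We claim that $\mathbb E[P_0\mid D_j]=P_{j+1}$. Suppose $\mathbb E[P_0\mid P_j]=P_j$, which holds at $j=0$. The claim follows because $D_j$ is independent of $P_0$ given $P_j$. It implies in turn that $\mathbb E[P_0\mid P_{j+1}]=P_{j+1}$, which completes the induction.

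Let $\kappa_j=\mathbb E\,\mathrm{KL}(P_j\|\bar P)$. Apply (2) to the law of $P_0$ given $D_j$, and average. This gives

$$2n\kappa_{j+1}\le I(P_0;D_j)\le I(P_j;D_j)\le n\kappa_j .$$

Also $\kappa_0\le\log B$, because the mean divergence to $\bar P$ is at most the mean divergence to $\nu$. Hence $n\kappa_K\le1/(2n^2)$ for some $K\le CL$.

If the sample were independent of $P_K$, every learner would have mean regret at least $\mathbb EF(P_K)-F(\bar P)$. Since $I(P_K;D_K)\le1/(2n^2)$, it follows that

$$\mathbb EF(P_K)-F(\bar P)\le\mathcal R_n+1/n .$$

Adding (A.7) for $j<K$ gives $\mathrm{VoI}(\Lambda)\le(K+1)\mathcal R_n+1/n$. ∎

### Proof of Proposition 5.4

For random signs with means $u$ and $u'$, where $|u'|\le1/2$, Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give

$$\tfrac12(u-u')^2\le\mathrm{KL}(u\|u')\le\tfrac43(u-u')^2.\tag{A.8}$$

Thus the divergence between records under $r$ is at most $3K$ times the divergence under $r'$. The rewards do not depend on follow-up. Writing $\Psi'$ for the quantity under $r'$, we conclude from (2) that $\Psi'(6Kn)\le\Psi(2n)$. For $n'$ as stated, Theorem 5.2 now gives

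$$\mathcal R'_{n'}\le\Psi(2n)+1/n\le C(\log n)\mathcal R_n+2/n .\qquad∎$$

## B. Proofs of Theorems 6.1 and 6.2 and Proposition 7.1

In this appendix, we identify $P$ with the probability vector of the record.

**Lemma B.1 (Duality).** Let $P\in\mathcal P$. Let $\xi$ be an integrable random signed measure with mean zero and total mass zero. There is a $\Pi$-valued random variable $\hat\pi$ such that $P'=\mathbb E[P+\xi\mid\hat\pi]$ lies in $\mathcal P$ and

$$\mathbb EF(P')\ge\inf_{\phi\text{ valid}}\mathbb E\max_\pi(P+\xi)\phi_\pi .$$

*Proof.* Let $\mathcal D$ be the set of arrays $(u_\pi,m_\pi)_{\pi\in\Pi}$ of the form

$$u_\pi=\mathbb E[\mathbf 1\{\hat\pi=\pi\}(P+\xi)],\qquad m_\pi\in\mathbb P(\hat\pi=\pi)\cdot\mathcal P,$$

where $\hat\pi$ is a randomized function of $\xi$. This set is convex. It is compact because randomized rules are weak\*-compact. Extend $U$ homogeneously to nonnegative multiples of members of $\mathcal P$.

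For any functions $(f_\pi)$, the scores

$$\phi_\pi=f_\pi+\max_{\tilde P\in\mathcal P}\{U_{\tilde P}(\pi)-\tilde Pf_\pi\}$$

are valid. They satisfy

$$\mathbb E\max_\pi(P+\xi)\phi_\pi=\max_{\mathcal D}\sum_\pi\big\{U_{m_\pi}(\pi)+(u_\pi-m_\pi)f_\pi\big\}.$$

Take the infimum over $f$ and exchange it with the maximum. The inner infimum is $-\infty$ unless $u=m$. When $u=m$, we have $P'\in\mathcal P$, and the sum equals $\mathbb EU_{P'}(\hat\pi)\le\mathbb EF(P')$. ∎

### Proof of Theorem 6.1

**Proof that $\mathcal E(2N)\le\Psi(N)$.** Fix $P$ and apply Lemma B.1 with $\xi=(2N)^{-1/2}\mathbb G_P$. The law $\Lambda$ of $P'$ has mean $P$, and its value of information is at least the inner infimum in the definition of $\mathcal E(2N)$. By Jensen's inequality,

$$\mathbb E\exp(P'f-Pf)\le\exp\{\mathrm{Var}_P(f)/(4N)\}.$$

For $\Lambda'\ll\Lambda$, apply DV with $f=2N\,d\bar P'/dP$. This gives

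$$\mathrm{KL}(\Lambda'\|\Lambda)\ge N\chi^2(\bar P'\|P)\ge N\,\mathrm{KL}(\bar P'\|P).$$

Hence $\Lambda$ is $N$-concentrated.

**Proof that $\Psi(N)\le\mathcal E(N/(CB))$.** Let $\Lambda$ be $N$-concentrated. On $[0,B]$ we have $x\log x-x+1\ge(x-1)^2/(2B)$. Thus (2) implies

$$\chi^2(\bar P'\|\bar P)\le(2B/N)\,\mathrm{KL}(\Lambda'\|\Lambda).$$

By Cauchy–Schwarz, $\bar P'f-\bar Pf\le\mathrm{KL}(\Lambda'\|\Lambda)+B\,\mathrm{Var}_{\bar P}(f)/(2N)$. By DV,

$$\mathbb E_\Lambda\exp(Pf-\bar Pf)\le\exp\{B\,\mathrm{Var}_{\bar P}(f)/(2N)\}.\tag{B.1}$$

We now use the comparison theorem (Talagrand, 2021, Chapter 2). Let $\eta$ be a centered process and $G$ a centered Gaussian process on the same finite set. Suppose that, for all $s\in\mathbb R$ and all indices $t,t'$,

$$\log\mathbb Ee^{s(\eta_t-\eta_{t'})}\le s^2\,\mathrm{Var}(G_t-G_{t'})/2 .$$

Then $\mathbb E\max_t\eta_t\le c_0\,\mathbb E\max_tG_t$, where $c_0$ is universal.

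Fix valid scores $\phi$, and draw $P_1,\dots,P_M$ independently from $\Lambda$. Let $t_i^*$ maximize $P_i\phi_\pi$, with a fixed rule for ties, and put $\beta=\mathbb E\,\bar P\phi_{t_1^*}$. For $\delta>0$, define

$$\mathcal T=\Big\{t\in\Pi^M:\ \frac1M\sum_i\bar P\phi_{t_i}\ge\beta-\delta\Big\}.$$

With independent copies $\mathbb G_i$ of $\mathbb G_{\bar P}$, let

$$\eta_t=\frac1M\sum_i(P_i-\bar P)\phi_{t_i},\qquad G_t=\frac1M\sqrt{\frac BN}\sum_i\mathbb G_i\phi_{t_i}.$$

The comparison theorem applies by (B.1). The process $\eta$ is bounded uniformly in $M$, and $\mathbb P(t^*\in\mathcal T)\to1$ as $M\to\infty$. Therefore

$$\begin{aligned}\mathbb E_\Lambda F(P)\le\beta+\mathbb E\eta_{t^*}&\le\beta+c_0\,\mathbb E\max_{t\in\mathcal T}G_t+o(1)\\&\le\mathbb E\max_\pi\Big\{\bar P\phi_\pi+c_0\sqrt{B/N}\,\mathbb G_{\bar P}\phi_\pi\Big\}+\delta+o(1).\end{aligned}$$

Let $M\to\infty$ and $\delta\to0$. Then minimize over $\phi$ and subtract $F(\bar P)$.

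The bounds on $\mathcal R_n$ follow from Theorem 5.2, taking as $\nu$ the law of the record under any member of $\mathcal P$. ∎

### Priors for index models

Let $h_0(x,a,s)=-(1-\lambda)s/\lambda$. At the index $h_0+g$, the balanced reward of $\pi$ is $\lambda v_\pi(g)$.

**Lemma B.2.** Suppose $|h_0|\le1/2$. Let $g$ be a mean-zero random function with $h_0+g\in\mathcal H$. Suppose that

$$\mathbb E\exp(9n\langle u,g\rangle)\le\exp(6n\|u\|^2)$$

for every $u$ in the closed convex hull of the range of $g$. Then $\Psi(2n)\ge\lambda\,\mathbb E\max_\pi v_\pi(g)$.

*Proof.* Replace $g$ by its conditional mean given a maximizing policy. This preserves the hypotheses and $\mathbb E\max_\pi v_\pi(g)$. It also makes the law $\Lambda$ of $g$ finitely supported.

If $\Lambda'\ll\Lambda$ has mean $u$, then DV gives $\mathrm{KL}(\Lambda'\|\Lambda)\ge3n\|u\|^2$. By (A.8), the divergence of the record at $h_0+u$ from the record at $h_0$ is at most $\frac43\|u\|^2$. Thus (2) holds with $N=2n$. ∎

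### Proof of Theorem 6.2

**Proof of (a).** Let $\eta_\pi=n^{-1}\sum_iR_iY_iw_\pi(O_i)-\langle w_\pi,h\rangle$, and let $\pi^*$ be optimal. The regret is at most

$$\lambda\big\{2\max_\pi b_\pi(w)+\max_\pi\eta_\pi-\eta_{\pi^*}\big\}.$$

Here $\mathbb E\eta_{\pi^*}=0$. Jensen's inequality gives $\max_\pi b_\pi(w)\le\Phi_n(w)$, and symmetrization gives $\mathbb E\max_\pi\eta_\pi\le2\Phi_n(w)$.

**Proof of (b).** Write $P_h$ for the law of the record at index $h$. For a function $f$ of the record, let $u_f(O)$ be half the difference between its values at $Y=1$ and $Y=-1$, with $R=1$. Then $P_hf=P_0f+\langle u_f,h\rangle$.

Apply Lemma B.1 to the long-term reward alone, at $P_0$, with

$$\xi f=\frac1n\sum_iR_i\varepsilon_iu_f(O_i).$$

If $\phi$ is valid and $w_\pi=u_{\phi_\pi}$, then $P_0\phi_\pi\ge b_\pi(w)$ by the symmetry of $\mathcal H$. The lemma therefore yields a mean-zero random $h\in\mathcal H$ with

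$$\mathbb E\max_\pi v_\pi(h)\ge\inf_w\Phi_n(w),\qquad\langle u,h\rangle=\mathbb E\Big[\frac1n\sum_iR_i\varepsilon_iu(O_i)\,\Big|\,\hat\pi\Big].$$

For $|u|\le1$, Jensen's inequality gives

$$\mathbb Ee^{n\langle u,h\rangle}\le\{\mathbb E\cosh(Ru(O))\}^n\le e^{0.6n\|u\|^2}.$$

By hypothesis, $2h_0\in\mathcal H$. Hence $|h_0|\le1/2$ and $h_0+h/3\in\mathcal H$. Lemma B.2 applies to $g=h/3$, and Theorem 5.2 completes the proof. ∎

### Proof of Proposition 7.1

**Upper bound.** Estimate the long-term effect at $x$ by $n^{-1}\sum_iR_iY_iw_x(S_i)$. Treat when the estimated balanced effect is positive. The regret is at most the mean absolute error of the estimate. At $x$, the bias is $\langle w_x-k_x,h\rangle$ and the standard deviation is at most $\|w_x\|/\sqrt n$.

**Lower bound.** Let $\mathcal B$ be the convex hull of the arrays $b_x(s)=\sigma(x)h(s)$ with $|\sigma|,|h|\le1$. The first term in $\mathcal K_n$ equals $\max_{b\in\mathcal B}\mathbb E\langle k_X-w_X,b_X\rangle$. By the minimax theorem, there is a random pair $(\sigma,h)$ such that $b_x=\mathbb E[\sigma(x)h]$ satisfies

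$$\|b_x\|\le n^{-1/2}\ \text{ for all }x,\qquad\mathbb E\langle k_X,b_X\rangle=\mathcal K_n .$$

Define the self-adjoint operator $\Sigma$ by $\langle u,\Sigma u\rangle=\mathbb E\langle u,h\rangle^2$. Let $\Gamma=\Sigma(\mathrm{Id}+n\Sigma)^{-1}$. Then $\Gamma\preceq\Sigma$ and $\Gamma\preceq\mathrm{Id}/n$. By Cauchy–Schwarz,

$$\langle u,\Gamma u\rangle=\min_{u_1+u_2=u}\Big\{\langle u_1,\Sigma u_1\rangle+\frac{\|u_2\|^2}n\Big\}\ge\frac{\langle u,b_x\rangle^2}2 .$$

Let $G$ be a centered Gaussian function with covariance operator $\Gamma$. Then $\mathrm{Var}\,G(s)\le1$ for every $s$, and $\mathbb E|\langle k_X,G\rangle|\ge\mathcal K_n/2$.

Put $t=2\sqrt{\log n}$. Obtain $g$ by clipping $G$ to $[-t,t]$ and dividing by $2t$. Then $g$ has mean zero and $|g|\le1/2$. Since $\lambda\ge2/3$, also $|h_0|\le1/2$, so $h_0+g\in\mathcal H$.

The variable $\langle u,g\rangle$ is a $\|u\|/(2t\sqrt n)$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives

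$$\log\mathbb Ee^{9n\langle u,g\rangle}\le\frac{81n\|u\|^2}{8t^2}\le6n\|u\|^2 .$$

Finally, $\langle|k_x|,1\rangle\le2$ and $\mathbb E(|G(s)|-t)_+\le n^{-2}$. Lemma B.2 yields

$$\Psi(2n)\ge\frac\lambda2\,\mathbb E|\langle k_X,g\rangle|\ge\frac\lambda{4t}\Big(\frac{\mathcal K_n}2-\frac2{n^2}\Big).$$

Theorem 5.2 completes the proof. ∎

## C. Convexity Cannot Be Dropped

Let $\lambda=1$ and $S=0$, and randomize treatment with probability $1/2$. Let $\Pi$ consist of the two constant policies.

Half of the population is never followed up and has long-term effect $\theta\in\{-1,1\}$. The other half is uniform on $2n$ cells, is always followed up, and has $Y(0)=Y(1)\in\{-1,1\}$. On this half, the outcome is a fair coin if $\theta=-1$, and an arbitrary fixed function of the cell if $\theta=1$.

Checking whether some cell shows both outcomes identifies $\theta$ with probability tending to one. Hence $\mathcal R_n\to0$.

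Now draw $\theta$ and the function uniformly. This prior has value of information $1/4$. The cell means $h_x$ satisfy $\mathbb E\exp(\sum_xu_xh_x)\le\exp(\sum_xu_x^2/2)$. If their means under $\Lambda'$ are $u_x$, then DV and $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(\Lambda'\|\Lambda)\ge\frac12\sum_xu_x^2\ge2n\,\mathrm{KL}(\bar P'\|\bar P).$$

Thus $\Psi(2n)\ge1/4$.

For the rate of decay, note that when $\theta=-1$ the expected number of cells showing both outcomes has order $n$. Changing one record changes this number by at most one. The bounded-differences inequality therefore gives $\mathcal R_n\le e^{-n/C}$. The lower bound of Theorem 5.2 fails in this nonconvex model, although Assumption 4.2 holds with $B=2$.
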